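# Trial Balloons at Every Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal can publicly discover an agent's value for one of two jointly normal, positively correlated projects before proposing a bundle. Ex ante, the agent would approve one project but reject both the other and the grand bundle. Sapiro-Gheiler (2022) determined optimal discovery when the disfavored project has weakly higher variance, and left the opposite case partly open outside a high-precision limit. We solve that case at every precision and for all positive weights. As disfavor becomes milder, the principal's choice follows a subsequence of: nothing, the favored project, the disfavored project, the favored project, the disfavored project. All five stages can occur. With any number of positively correlated normal projects, one of them disfavored, we determine whether each project's discovery cutoff is constant, increasing, decreasing, or U-shaped in precision. For two projects and high precision, we also find when sequential discovery starts and in which order it proceeds.

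*JEL Classification:* D21, D83

## 1. Introduction

A city council may vote on a package that joins a popular transit line to an unpopular road toll. A board may consider a product upgrade together with a speculative venture. The sponsor of such a package can often run one public pilot before the vote. Good news may carry the whole package, while bad news may sink the part that would have passed anyway. Which part should she test?

Sapiro-Gheiler (2022), henceforth SG, studies this question with two positively correlated normal projects, one disfavored and one favored. SG's Theorem 1 shows that if the disfavored project has weakly higher variance, making it a *trial balloon*, the principal discovers either that project or nothing. A cutoff separates the two choices and moves monotonically with prior precision. If the disfavored project has lower variance, SG's Theorem 2 identifies the optimal rule in the high-precision limit. At finite precision it leaves regions in which the project to be discovered is unknown.

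Our main result removes the variance restriction and resolves those regions. As disfavor becomes milder, the ranking of the two projects switches either once or three times. The optimal rule therefore has at most five stages, and this bound is attained. If the principal puts weight at most one half on the disfavored project, SG's trial balloon rule remains optimal up to a critical precision. Beyond it, a single interval opens in which the favored project is discovered, and this interval widens with precision. If she puts more weight on the disfavored project, a different critical precision determines which project becomes worth discovering first.

We then address three questions that SG's extensions leave open. With many positively correlated projects, one of them disfavored, we determine how each discovery cutoff moves with precision and find its limit in closed form. Monotonicity can fail, and we say exactly when. With two projects and high precision, we find the threshold for discovering both at once. In the same setting we find the starting threshold and the optimal order for sequential discovery.

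## 2. Related Literature

The model, the two-project payoff formula, and the distinction between *improvement* and *spoiling* are due to SG. That paper is the closest work, and we know of no later resolution of the cases it leaves open. Caillaud and Tirole (2007) study how a sponsor builds consensus in a group, and Brocas and Carrillo (2007) study influence through control of public information. Bardhi (2024) considers strategic sampling of correlated Gaussian attributes of a single project. Here the principal also chooses the bundle after seeing the evidence.

Discovery is a constrained form of Bayesian persuasion (Kamenica and Gentzkow 2011). Related work on multidimensional information includes Malamud and Schrimpf (2021) on dimension reduction, Pernoud and Yang (2025) on bundling against a buyer who learns one linear signal, and Jia, Wang, and Xu (2026) on signals designed coordinate by coordinate. These papers do not rank discovery rules in SG's game.

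Our proofs use the classical variation-diminishing property of exponential kernels (Karlin 1968). We borrow from Kalai, Moitra, and Valiant (2010) the idea of subtracting the smallest variance from a combination of Gaussians before counting zeros. Their general bound would allow five switches between the projects. Reducing this to three uses the structure of the present problem.

## 3. Model

An agent's values $(v_1,v_2)$ for two projects are jointly normal, with standard deviations $\sigma_1,\sigma_2>0$, correlation $\rho\in(0,1)$, and means
$$\mu_1=-\mu,\qquad \mu_2=c\mu,\qquad \mu>0,\quad c\in[0,1).$$
Project 1 is *disfavored* and project 2 is *favored*. A higher $c$ makes the disfavor milder in relative terms. Following SG, we call $\mu$ *precision*, since raising it is equivalent to scaling down both standard deviations. The principal has weights $w_1,w_2>0$ with $w_1+w_2=1$, and neither player has private information. The timing is as follows.

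1. The principal publicly discovers $v_1$, $v_2$, or nothing. We call these rules $1$, $2$, and $\varnothing$.
2. She proposes a set $S$ of projects.
3. The agent approves if the posterior mean of $\sum_{j\in S}v_j$ is nonnegative. The principal then receives $\sum_{j\in S}w_j$, and otherwise receives zero.

Write $\phi$ for the standard normal density and $Q$ for its upper tail probability.

## 4. Single-Project Discovery

We first recall the known benchmark, then vary $c$ and $\mu$ in turn. Proofs are in Appendix A.

### 4.1. Benchmark Case

Let $Z$ be the standardized value of the discovered project $i$. The posterior means of $v_1+v_2$ and $v_2$ are $-(1-c)\mu+a_iZ$ and $c\mu+b_iZ$, where
$$a_1=\sigma_1+\rho\sigma_2,\quad b_1=\rho\sigma_2,\qquad a_2=\rho\sigma_1+\sigma_2,\quad b_2=\sigma_2.$$
If project 1 would pass alone, so would the grand bundle. If the grand bundle would pass, so would project 2. Relative to the payoff $w_2$ from no discovery, discovering $i$ therefore gains
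$$G_i(\mu,c)=w_1Q\!\left(\frac{(1-c)\mu}{a_i}\right)-w_2Q\!\left(\frac{c\mu}{b_i}\right).\tag{1}$$
The first term is improvement and the second is spoiling. We also use this formula at $c=1$.

The gain is strictly increasing in $c$. Let $c_i(\mu)$ be its zero, set to $0$ or $1$ if the gain is positive or negative throughout $[0,1]$. Define
$$\underline c=\min\{c_1,c_2\},\qquad \Delta=G_2-G_1,\qquad c^*=\frac{b_1}{a_1+b_1}<c^{**}=\frac{b_2}{a_2+b_2}<\frac12.$$

If $\sigma_1\ge\sigma_2$, then $a_1\ge a_2$ and $b_1<b_2$, so $\Delta\le0$. SG's Theorem 1 then prescribes no discovery below $c_1(\mu)$ and project 1 above it. That cutoff tends to $c^*$ as $\mu\to\infty$. It is constant in $\mu$ if $w_1=1/2$, nondecreasing if $w_1>1/2$, and nonincreasing if $w_1<1/2$.

### 4.2. Optimal Discovery without the Variance Condition

When $\sigma_1<\sigma_2$, project 2 brings more improvement and also more spoiling.

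**Theorem 1** (Optimal Discovery at Every Precision). *Let $\sigma_1<\sigma_2$. For every $\mu>0$, the function $\Delta(\mu,\cdot)$ has one or three zeros in $(0,1)$, counted with multiplicity. Denote them by $z_1\le z_2\le z_3$, taking all three equal if there is only one. No discovery is optimal for $c<\underline c$. For $c>\underline c$, the unique optimal rule is*
$$\text{project 2 on }(0,z_1)\cup(z_2,z_3),\qquad \text{project 1 on }(z_1,z_2)\cup(z_3,1).$$
*As $\mu\to\infty$, $(z_1,\underline c,z_2,z_3)\to(0,c^*,c^{**},1)$. Moreover:*

1. *If $w_1\le1/2$, then $\underline c=c_1$, and there is $\hat\mu\in(0,\infty)$ with the following properties.*
   - *For $\mu\le\hat\mu$, project 1 is optimal at every $c>\underline c$.*
   - *For $\mu>\hat\mu$, we have $z_1<z_2<z_3$ and $\underline c<z_2$, and project 2 is uniquely optimal exactly on $(z_2,z_3)$. On this range $z_2$ is strictly decreasing and $z_3$ is strictly increasing in $\mu$.*
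2. *If $w_1>1/2$, there is $\mu^\dagger\in(0,\infty)$ such that the project discovered just above $\underline c$ is project 2 when $\mu<\mu^\dagger$ and project 1 when $\mu>\mu^\dagger$.*
3. *On a nonempty open set of parameters, $0<\underline c<z_1<z_2<z_3<1$. The optimal rule then passes through all five stages $\varnothing,2,1,2,1$ as $c$ rises.*

The two ends of the range explain why the number of switches is odd. At $c=0$, either discovery spoils the favored project with probability one half, so the project with more improvement wins. As $c\to1$, either discovery secures the grand bundle with probability close to one half, so the project with less spoiling wins. In between, both effects may be tail events, and the heavier tail decides. Spoiling then dominates below $c^{**}$ and improvement dominates above it, which produces the two additional switches.

In particular, whenever some $c$ makes discovery strictly profitable, the disfavored project is optimal for all $c$ close enough to one. SG's limit rule, which selects project 2 above $c^{**}$, holds at each fixed $c$ but never uniformly.

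### 4.3. The Effect of Precision

**Theorem 2** (Comparative Statics). *Let $\sigma_1<\sigma_2$ and fix $c\in(0,1)\setminus\{c^*,c^{**}\}$. As $\mu$ rises from zero to infinity, the optimal rule passes through the following stages, apart from isolated ties. Stages in parentheses may be absent, and all others occur.*

| | $c<c^*$ | $c^*<c<c^{**}$ | $c>c^{**}$ |
|---|---|---|---|
| $w_1<1/2$ | $\varnothing$ | $\varnothing,\,1$ | $\varnothing,\,1,\,2$ |
| $w_1=1/2$ | $\varnothing$ | $1$ | $1,\,2$ |
| $w_1>1/2$ | $(2),\,(1),\,\varnothing$ | $(1),\,(2),\,1$ | $(1),\,2$ |

*In the last row, the first stage is $2$ if $w_1(1-c)(a_1^{-1}-a_2^{-1})>w_2c\,(b_1^{-1}-b_2^{-1})$, and is $1$ if the inequality is reversed.*

Consider a sponsor who cares at least as much about the popular part of her package. As opinion firms up, she never returns to a rule she has abandoned, and she always tests the unpopular part before she turns to the popular one.

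## 5. Extensions

This section places no restriction on the ranking of the variances. Let $\sigma_T$ be the standard deviation of $T=v_1+v_2$.

### 5.1. Discovering Both Projects

For equal weights and $\sigma_1\ge\sigma_2$, SG's Theorem 3 compares full discovery with project 1 at high precision. It leaves a gap between two values of $c$, which is closed there only numerically.

**Proposition 1** (Full Discovery). *Fix $c\in(0,1)$ and let $\mu$ be sufficiently large. If $c>\sigma_2/(\sigma_2+\sigma_T)$, discovering both projects is strictly better than $\varnothing$, $1$, and $2$. If $c<\sigma_2/(\sigma_2+\sigma_T)$, it is strictly worse than $\varnothing$ and $1$.*

### 5.2. Sequential Discovery

Now let the principal decide whether to discover the second project after seeing the first. SG asks when she starts and in which order she proceeds. We answer both questions at high precision. Define
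$$c^{\rm seq}=\begin{cases}\dfrac{b_1}{b_1+\sigma_T}&\text{if }a_1+b_1\ge\sigma_T,\\[2ex]\dfrac{b_1}{a_1+3b_1-2\rho^2(a_1+b_1)}&\text{otherwise.}\end{cases}$$

**Theorem 3** (Sequential Discovery). *For each $\mu$, starting discovery is strictly profitable above a cutoff in $c$ and is not strictly profitable below it. As $\mu\to\infty$, this cutoff tends to $c^{\rm seq}$, and $c^{\rm seq}<c^*$. For fixed $c\in(0,1)$ and sufficiently large $\mu$:*

1. *If $c<c^{**}$, starting with project 1 is strictly better than starting with project 2.*
2. *If $c>c^{**}$ and $\sigma_1\ne\sigma_2$, starting with the higher-variance project is strictly better than starting with the other.*

Starting with project 1 lets the principal stop when the favored project looks fragile. Starting with the higher-variance project gives the best chance of securing the grand bundle at once. The first advantage is larger below $c^{**}$, and the second is larger above it.

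### 5.3. Discovery with Many Projects

Return to a single discovery, with $N\ge2$ projects and positive weights summing to one. Values are jointly normal, with a positive definite covariance matrix whose entries are positive. Let
$$\mu_1=-\mu,\qquad \mu_j=c\,\theta_j\mu\quad(j\ge2),\qquad \theta_j>0,\quad\sum_{j\ge2}\theta_j=1.$$
Put $\gamma_{kj}=\operatorname{Cov}(v_k,v_j)/\sigma_k$ and
$$a_k=\sum_{j\ge1}\gamma_{kj},\qquad b_k=\sum_{j\ge2}\gamma_{kj},\qquad c_k^*=\frac{b_k}{a_k+b_k}.$$
Call a favored project $j$ *exposed to $k$* if $\theta_j<\gamma_{kj}/b_k$, so that its share of the agent's goodwill is below its share of the news. Let $d_k$ be the smallest weight of an exposed project, or $1-w_1$ if no project is exposed.

SG's Proposition 6 gives a cutoff and trial balloon dominance under a common correlation. It does not sign the effect of precision or give the limit cutoffs.

**Theorem 4** (Many Projects). *For each $k$ there is a continuous cutoff $c_k(\mu)\in[0,1]$ such that discovering $k$ beats no discovery above it and loses below it. It satisfies*
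$$c_k(\mu)=c_k^*+\frac{a_kb_k\ln(d_k/w_1)}{\mu^2}+o(\mu^{-2}),\tag{2}$$
*and exactly one of the following cases applies.*

1. *If $w_1=d_k=1/2$, the cutoff is constant.*
2. *If $w_1\ge1/2$ and $w_1>d_k$, it is nondecreasing, and strictly increasing wherever positive.*
3. *If $w_1<1/2$ and $w_1\le d_k$, it equals one on an initial interval and then strictly decreases.*
4. *If $d_k<w_1<1/2$, it equals one on an initial interval, strictly decreases to a minimum below $c_k^*$, and then strictly increases.*

*If $a_1\ge a_k$ and $\gamma_{1j}\le\gamma_{kj}$ for all $j\ge2$, project 1 is weakly better than project $k$ at every $(\mu,c)$.*

*Finally, fix $c\in(0,1)$ different from every $c_k^*$. For sufficiently large $\mu$, no discovery is optimal if $c<\min_kc_k^*$. Otherwise, every optimal rule discovers a project maximizing $a_k$ among those with $c_k^*<c$.*

With $N=2$ we have $d_k=w_2$, and cases 1–3 recover the shapes in SG's Theorem 1. Case 4 is new. It arises, for example, for $k=1$ with three projects, equal variances and correlations, $(\theta_2,\theta_3)=(1/4,3/4)$, and $w=(0.4,0.1,0.5)$. With a diffuse prior, bad news threatens all favored projects, which together outweigh project 1. With a precise prior, the main risk is the loss of one minor project.

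The limit rule is especially simple with a common correlation $\rho$ and distinct variances. Then $a_k$ increases with $\sigma_k$, and $c_1^*$ is the lowest threshold. For $k\ge2$, the threshold $c_k^*=b_k/(2b_k+\rho\sigma_1)$ increases with $\sigma_k$. As $c$ rises, the principal thus moves from no discovery to project 1. She then moves through every project of higher variance, in increasing order of variance.

## 6. Conclusion

Together with SG's Theorem 1, our Theorem 1 determines optimal single-project discovery for one disfavored and one favored normal project, for all variances, positive weights, and $\rho\in(0,1)$. With many projects, we have found the shape of each discovery cutoff at every precision. We determine the sequential order only at high precision, and the same is true of the choice among many projects when no project dominates. Those problems remain open at moderate precision.

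## Appendix A: Proofs

Throughout, $x=(1-c)\mu$, $y=c\mu$, and $Z$ is standard normal. Zeros are counted with multiplicity. The hazard rate $\lambda=\phi/Q$ satisfies $\lambda(u)>u$ and $\lambda'=\lambda(\lambda-u)>0$.

A function *changes sign at most $n$ times* if its domain splits into $n+1$ consecutive intervals, on each of which it has a constant weak sign almost everywhere. Define
$$\mathcal Tf(\mu)=\int_0^\infty f(t)\,\mu\phi(\mu t)\,dt,\qquad\text{so that}\quad \mathcal T\mathbf 1_{(t,\infty)}(\mu)=Q(t\mu)\quad(t\ge0).$$
The first lemma is classical. We include its short proof.

**Lemma 1.** *Let $f$ be bounded, piecewise continuous, and not almost everywhere zero, with at most $n$ sign changes.*

*(a) If the domain is $\mathbb R$ and $b>0$, then $y\mapsto\mathbb E f(y+bZ)$ has at most $n$ zeros.*

*(b) If the domain is $(0,\infty)$, then $\mathcal Tf$ has at most $n$ positive zeros. If $f$ is a step function, the sign of $\mathcal Tf$ for large $\mu$ is that of the first nonzero value of $f$.*

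*Proof.* Up to a positive factor, both transforms have the form $F(\zeta)=\int g(t)e^{\zeta\psi(t)}dt$, where $\psi$ is strictly increasing and $g$ has the signs of $f$. In (a), take $\psi=t$ and $\zeta=y/b^2$. In (b), take $\psi=t^2$ and $\zeta=-\mu^2/2$.

If $n=0$, then $F$ has no zeros. Otherwise, let $t_1$ separate two intervals of opposite sign. The derivative of $e^{-\zeta\psi(t_1)}F(\zeta)$ is a positive multiple of the transform of $(\psi-\psi(t_1))g$, which changes sign at most $n-1$ times. Induction and Rolle's theorem give the bound. The last claim holds because $Q(t'\mu)/Q(t\mu)\to0$ when $0\le t<t'$. ∎

### Proof of Theorem 1

Assume $\sigma_1<\sigma_2$, and set $r=a_2/a_1$ and $s=b_2/b_1$. Then $1<r<s=1/\rho$. With $\alpha_i=(1-c)/a_i$ and $\beta_i=c/b_i$, we have
$$\alpha_1=r\alpha_2,\qquad\beta_1=s\beta_2,\qquad \alpha_i<\beta_i\iff c>c_i^*,$$
where $c_1^*=c^*$ and $c_2^*=c^{**}$. We begin with three lemmas.

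**Lemma 2.** *We have $\Delta(\mu,0)>0>\Delta(\mu,1)$, and $\Delta(\mu,\cdot)$ has one or three zeros in $(0,1)$.*

*Proof.* The endpoint signs follow from (1). Since $\Delta$ is analytic, the number of zeros is odd. It remains to bound that number by three.

The smallest of $a_1,a_2,b_1,b_2$ is $b_1$. Put $\tilde a_i=(a_i^2-b_1^2)^{1/2}$ and $\tilde b=(b_2^2-b_1^2)^{1/2}$, and define
$$A(u)=Q(u/\tilde a_2)-Q(u/\tilde a_1),\qquad f(t)=w_1A(\mu-t)+w_2\big[\mathbf 1\{t<0\}-Q(t/\tilde b)\big].$$
For $\eta>0$ we have $\mathbb E\,Q((u\pm b_1Z)/\eta)=Q\big(u/\sqrt{\eta^2+b_1^2}\big)$. Also, $\mathbb P(y+b_1Z<0)=Q(y/b_1)$. Hence
$$\Delta(\mu,c)=\mathbb E f(y+b_1Z).$$

Because $A(u)$ has the sign of $u$, $f$ is positive on $(-\infty,0)$ and negative on $[\mu,\infty)$. On $(0,\mu)$,
$$f'(t)=\frac{w_2}{\tilde b}\,\phi(t/\tilde b)-w_1A'(\mu-t),$$
where
$$A'(u)=\phi(u/\tilde a_2)\left[\frac{e^{-u^2(\tilde a_1^{-2}-\tilde a_2^{-2})/2}}{\tilde a_1}-\frac1{\tilde a_2}\right].$$
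Both factors of $A'$ decrease for $u>0$. So if $A'(u)>0$, then $A'(u')\ge A'(u)$ for all $u'\in(0,u)$.

Suppose $f'(t)\le0$ for some $t\in(0,\mu)$. Then $A'(\mu-t)>0$. For $t'\in(t,\mu)$ we thus have $A'(\mu-t')\ge A'(\mu-t)$ and $\phi(t'/\tilde b)<\phi(t/\tilde b)$, which give $f'(t')<0$. Hence $f$ is single-peaked on $(0,\mu)$, and its positive set there is an interval, possibly empty.

The signs of $f$ on $\mathbb R$ therefore form a subsequence of $+,-,+,-$. Lemma 1(a) completes the proof. ∎

**Lemma 3.** *(a) If $w_1\le1/2$ and $c<1$, then $G_2\ge0$ implies $c\ge c^{**}$ and $G_1>0$.*

*(b) If $w_1>1/2$, then $\underline c<1$, and there is $\mu^\dagger>0$ such that $\Delta(\mu,\underline c(\mu))$ is positive for $\mu<\mu^\dagger$ and negative for $\mu>\mu^\dagger$.*

*Proof.* (a) Let $u=x/a_2$ and $u'=y/b_2$. Since $w_1\le w_2$, the inequality $G_2\ge0$ forces $0<u\le u'$, so $c\ge c^{**}$. The ratio $Q(st)/Q(t)$ decreases for $t>0$, since its logarithmic derivative is $\lambda(t)-s\lambda(st)<0$. Thus
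$$\frac{Q(ru)}{Q(u)}>\frac{Q(su)}{Q(u)}\ge\frac{Q(su')}{Q(u')}.$$
Multiplying by $w_1Q(u)\ge w_2Q(u')$ gives $G_1>0$.

(b) For $u\ge0$, define $h(u)>u$ by $w_1Q(h(u))=w_2Q(u)$. Then $h'=\lambda(u)/\lambda(h)>0$. Moreover $h(u)/u\to1$ as $u\to\infty$, because $\ln(w_1/w_2)=\int_u^h\lambda\ge(h-u)u$.

We claim that the elasticity $E(u)=uh'/h=u\lambda(u)/(h\lambda(h))$ is strictly increasing. Set
$$\chi(u)=1+\frac1{u\lambda(u)}-\frac u{\lambda(u)},\qquad\text{so that}\quad (\ln(u\lambda))'=\lambda\chi.$$
The function $\chi$ is strictly decreasing, since both $u\lambda(u)$ and $u/\lambda(u)=\int_0^\infty e^{-t-t^2/(2u^2)}dt$ are strictly increasing. Hence $(\ln E)'=\lambda(u)[\chi(u)-\chi(h)]>0$, proving the claim. It follows that $h(su)/h(u)$ increases strictly from $1$ to $s$, and so crosses $r$ exactly once.

Now $G_i$ has the sign of $B_i(y)-\mu$, where $B_i(y)=y+a_ih(y/b_i)$ is strictly increasing. Since $B_i(\mu)>\mu$, we have $\underline c<1$. With $u=y/b_2$, the inequality $B_2(y)>B_1(y)$ is equivalent to $h(su)/h(u)<r$. So there is $y^\dagger>0$ with $B_2>B_1$ below it and $B_2<B_1$ above it. Let $\mu^\dagger=B_1(y^\dagger)=B_2(y^\dagger)$.

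If $\underline c=0$, then $\mu\le\max_iB_i(0)<\mu^\dagger$, and $\Delta(\mu,0)>0$ by Lemma 2. If $\underline c>0$, then $\max_iB_i(\underline c\mu)=\mu$. For $\mu<\mu^\dagger$, this gives $\underline c\mu<y^\dagger$, so $G_2=0>G_1$ at $\underline c$. For $\mu>\mu^\dagger$, it gives $\underline c\mu>y^\dagger$, so $G_1=0>G_2$ at $\underline c$. ∎

**Lemma 4.** *Fix $c\in(0,1)$ and regard the gains as functions of $\mu$.*

*(a) If $c\ne c_i^*$, then $G_i$ has the sign of $c-c_i^*$ for large $\mu$. It has exactly one zero if $(c-c_i^*)(w_1-w_2)<0$, and none otherwise.*

*(b) If $c\ne c^{**}$, then $\Delta$ has the sign of $c-c^{**}$ for large $\mu$. It has at most one zero if $c>c^{**}$. When $w_1>1/2$, it has at most two zeros, and at most one if $c<c^*$.*

*(c) As $\mu\to0$, uniformly in $c\in[0,1]$,*
$$\frac{\Delta}{\mu\phi(0)}\to w_1(r-1)\alpha_2-w_2(s-1)\beta_2.$$
*If $w_1\le1/2$, this limit is negative on $[c^{**},1]$.*

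*Proof.* We have
$$G_i=\mathcal T\big[w_1\mathbf 1_{(\alpha_i,\infty)}-w_2\mathbf 1_{(\beta_i,\infty)}\big],\qquad \Delta=\mathcal T\big[w_1\mathbf 1_{(\alpha_2,\alpha_1)}-w_2\mathbf 1_{(\beta_2,\beta_1)}\big].$$
The first integrand has first nonzero value of the sign of $\beta_i-\alpha_i$, and thereafter equals $w_1-w_2$. Since $G_i\to(w_1-w_2)/2$ as $\mu\to0$, Lemma 1(b) gives (a).

The second integrand has first nonzero value of the sign of $\beta_2-\alpha_2$. If $c>c^{**}$, then $\alpha_i<\beta_i$ for both $i$. The integrand is then nonnegative below $\min\{\alpha_1,\beta_2\}$, nonpositive above $\max\{\alpha_1,\beta_2\}$, and constant in between, so it changes sign at most once.

If $w_1>w_2$, the integrand is positive on $(\alpha_2,\alpha_1)$ and nonpositive elsewhere, so it changes sign at most twice. If also $c<c^*$, it vanishes beyond $\alpha_1>\beta_1$, so it changes sign at most once. Lemma 1(b) gives (b).

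The limit in (c) follows from the same integral. Its sign follows from $r<s$ and from $\alpha_2\le\beta_2$ on $[c^{**},1]$. ∎

We now prove the theorem. Discovery is strictly profitable for $c>\underline c$ and unprofitable for $c<\underline c$. The sign of $\Delta$ selects the project, so Lemma 2 gives the stated rule.

Lemma 4(a) gives $c_i\to c_i^*$, and hence $\underline c\to c^*$. Fix a small $\varepsilon>0$. For large $\mu$, Lemmas 2 and 4(b) show that $\Delta$ has signs $+,-,-,+,+,-$ at the points
$$0,\quad\varepsilon,\quad c^{**}-\varepsilon,\quad c^{**}+\varepsilon,\quad1-\varepsilon,\quad1.$$
This locates all three zeros and proves the limits.

*Part 1.* Lemma 3(a) gives $\underline c=c_1$. Let $W(\mu)=\{c:G_2>0,\ \Delta>0\}$ be the set on which project 2 is uniquely optimal.

If $c\in W(\mu)$, then $c^{**}\le c_2<c$, and Lemma 3(a) gives $\Delta(\mu,c_2)<0$. So $\Delta$ has a zero in each of $(0,c_2)$, $(c_2,c)$, and $(c,1)$. By Lemma 2,
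$$z_1<c_2<z_2<z_3,\qquad W(\mu)=(z_2,z_3).$$
Every point of $[z_2(\mu),z_3(\mu)]$ exceeds $c^{**}$ and has $G_2>0$ and $\Delta\ge0$. By Lemma 4(a,b), both functions are strictly positive at that point for every $\mu'>\mu$. Hence $[z_2(\mu),z_3(\mu)]\subset W(\mu')$, which proves strict monotonicity.

The set of $\mu$ with $W(\mu)\ne\emptyset$ is therefore upward closed, and it is open by continuity. It contains all large $\mu$ by Lemma 4(a,b) and excludes all small $\mu$ by Lemma 4(c). So it equals $(\hat\mu,\infty)$ for some $\hat\mu\in(0,\infty)$. When $W(\mu)$ is empty, $G_1>0$ implies $\Delta\le0$, so project 1 is optimal above $c_1$.

*Part 2* follows from Lemma 3(b) and continuity.

*Part 3.* Fix $\rho$ and $\sigma_2$. Choose $\mu\ge4\sigma_2$ so large that $\Delta(\mu,1/2)>0$ when $\sigma_1=\sigma_2/2$ and the weights are equal. This is possible by Lemma 4(b), because $c^{**}<1/2$.

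Let $\sigma_1$ range over $[\sigma_2/2,\sigma_2]$, with weights given by $w_1/w_2=1/(2Q(\mu/a_2))>1$. This choice makes $G_2(\mu,0)=0$. At $\sigma_1=\sigma_2/2$ we still have $\Delta(\mu,1/2)>0$, because $\Delta$ increases in $w_1$. At $\sigma_1=\sigma_2$ we have $\Delta(\mu,1/2)<0$. Choose $\sigma_1$ in between with $\Delta(\mu,1/2)=0$.

Differentiating gives
$$\frac1\mu\frac{\partial\Delta}{\partial c}=w_1\left[\frac{\phi(x/a_2)}{a_2}-\frac{\phi(x/a_1)}{a_1}\right]+w_2\left[\frac{\phi(y/b_2)}{b_2}-\frac{\phi(y/b_1)}{b_1}\right].$$
At $c=1/2$, both $x$ and $y$ are at least $2\sigma_2$, which exceeds $a_2$ and $b_2$. Since $\phi(u/a)/a$ is strictly increasing in $a\in(0,u]$, the derivative is positive. By Lemma 2 there are three simple zeros, with $0<z_1<z_2=1/2<z_3<1$.

Now lower $w_1$ slightly. The three simple zeros persist, $c_2$ stays close to zero, and $G_1(\mu,0)<G_2(\mu,0)<0$. Hence $0<\underline c\le c_2<z_1$. These strict inequalities survive small changes in all parameters. ∎

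### Proof of Theorem 2

Suppose $w_1\le1/2$. If $c<c^{**}$, then $G_2<0$ for all $\mu$, and Lemma 4(a) for $G_1$ gives the entries. If $c>c^{**}$, Lemma 4(b,c) shows that $\Delta$ crosses zero exactly once, from below. For $w_1=1/2$, $G_1$ is always positive, which gives $1,2$. For $w_1<1/2$, $G_1$ crosses zero once from below. By Lemma 3(a), $G_2<0$ up to and including that crossing, so the zero of $\Delta$ comes later. This gives $\varnothing,1,2$.

Suppose $w_1>1/2$. If $c>c^*$, then $G_1$ is always positive, so the sign of $\Delta$ decides and Lemma 4(b) gives the entries. If $c<c^*$, each $G_i$ crosses zero once from above, while $\Delta$ has at most one zero and is eventually negative. This gives $(2),(1),\varnothing$. Lemma 4(c) identifies the first stage. ∎

### Proof of Proposition 1

Fix $c\in(0,1)$ and put $q=c/(1-c)$, so that $y=qx$. Say that a quantity has *rate* $R$ if it is eventually positive and $-2x^{-2}\ln(\cdot)\to R$ as $\mu\to\infty$. A quantity with a lower rate eventually dominates one with a higher rate. For $t>0$, $Q(tx)$ has rate $t^2$.

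Let $M_i=\mathbb E[T\mid v_i]$. The residual $T-M_i$ is independent of $v_i$ and has a nondegenerate centered normal law that does not depend on $\mu$. In particular, $a_i<\sigma_T$. Full discovery pays
$$U=w_1\mathbf 1\{T\ge0\text{ or }v_1\ge0\}+w_2\mathbf 1\{T\ge0\text{ or }v_2\ge0\}.$$
Its expected payoff $V_b$ therefore satisfies
$$V_b-w_2=w_1\mathbb P(T\ge0\text{ or }v_1\ge0)-w_2\mathbb P(v_2<0,\ T<0).$$
The first probability lies between $Q(x/\sigma_T)$ and twice that value, so it has rate $1/\sigma_T^2$. Since $v_2<0$ implies $M_2<0$, the second lies between $Q(y/\sigma_2)/2$ and $Q(y/\sigma_2)$, so it has rate $q^2/\sigma_2^2$.

If $q>\sigma_2/\sigma_T$, then $V_b-w_2$ has rate $1/\sigma_T^2$, and it eventually exceeds $Q(x/a_i)\ge G_i$. If $q<\sigma_2/\sigma_T$, then $w_2-V_b$ has rate $q^2/\sigma_2^2$, and it eventually exceeds $Q(y/b_1)\ge-G_1$. ∎

### Proof of Theorem 3

We keep the notation of the previous proof. Let $V_i$ be the best payoff from starting with project $i$. Holding standardized shocks fixed, a rise in $c$ weakly raises both posterior means after every history. So each $V_i$ is nondecreasing in $c$, which gives the cutoff.

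*Payoffs.* Write $a=a_1$, $b=b_1$, and $\tau=\sigma_2\sqrt{1-\rho^2}$. Then $\sigma_T^2=a^2+\tau^2$ and $\sigma_2^2=b^2+\tau^2$.

Suppose project 1 is discovered first, with standardized value $z$. If $z\ge x/a$, the principal stops and receives one. Otherwise $v_1<0$, and continuing pays $w_2+H(z)$, where
$$H(z)=w_1Q\!\left(\frac{x-az}\tau\right)-w_2Q\!\left(\frac{y+bz}\tau\right).$$
Stopping pays $w_2\mathbf 1\{z\ge-y/b\}$. Writing $H^\pm=\max\{\pm H,0\}$, we obtain
$$V_1-w_2=w_1Q(x/a)+\int_{-y/b}^{x/a}H^+\phi+\int_{-\infty}^{-y/b}H\phi,\tag{3}$$
$$V_1-V_b=\mathbb E\big[(1-U)\mathbf 1\{M_1\ge0\}\big]+\int_{-y/b}^{x/a}H^-\phi.\tag{4}$$

Suppose project 2 is discovered first. If $M_2<0$, stopping pays $w_2\mathbf 1\{v_2\ge0\}\le U$, so continuing is optimal. If $M_2\ge0$, then $v_2>0$ and the principal stops. Thus
$$V_2-V_b=w_1\mathbb P(M_2\ge0>T).\tag{5}$$

*Rates.* Substitute $z=xt$. The two arguments of $Q$ in $H$ coincide at $t_0=(1-q)/(a+b)$, which lies in $(-q/b,1/a)$. On $[-q/b,1/a]$ both arguments are nonnegative, and $Q(u+\delta)\le e^{-\delta^2/2}Q(u)$ for $u,\delta\ge0$. Hence, for any $\varepsilon>0$, the first term of $H$ dominates uniformly on $[t_0+\varepsilon,1/a]$, and the second dominates uniformly on $[-q/b,t_0-\varepsilon]$.

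Also, $H^+$ is always bounded by the first term and $H^-$ by the second. Laplace's method, followed by $\varepsilon\to0$, shows that the integrals of $H^+\phi$ and $H^-\phi$ in (3) and (4) have rates
$$R_+=\min_{t_0\le t\le1/a}\left\{t^2+\frac{(1-at)^2}{\tau^2}\right\},\qquad R_-=\min_{-q/b\le t\le t_0}\left\{t^2+\frac{(q+bt)^2}{\tau^2}\right\}.$$

*Order.* The probability $\mathbb P(M_i\ge0>T)$ lies between $\mathbb P(0\le M_i\le1)\,\mathbb P(T-M_i<-1)$ and $Q(x/a_i)$, so it has rate $1/a_i^2$. The variable $1-U$ is zero when $T\ge0$ and lies in $[\min\{w_1,w_2\},1]$ otherwise. So (4) has rate $\min\{1/a_1^2,R_-\}$, and (5) has rate $1/a_2^2$.

The unconstrained minimum in $R_-$ is $q^2/\sigma_2^2$, attained at $t=-bq/\sigma_2^2$. This point is feasible whenever $q\le1$.

If $c<c^{**}$, then $q<\sigma_2/a_2<1$. Hence $R_-<1/a_2^2$, and $V_1>V_2$ eventually. If $c>c^{**}$, then $R_-\ge q^2/\sigma_2^2>1/a_2^2$. The project with the larger $a_i$, which is the one with the larger variance, is then eventually the better start.

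*Starting threshold.* For $z<-y/b$ we have $-w_2\le H(z)\le w_1Q(x/\tau)-w_2/2$. The last term of (3) is therefore eventually negative, and its absolute value has rate $q^2/b^2$.

The function $R_+(q)$ is continuous and nonincreasing, and it lies in $[1/\sigma_T^2,1/a^2)$. So $R_+(q)=q^2/b^2$ has a unique solution $\bar q$, and $\bar q<b/a$. By (3), eventually $V_1>w_2$ if $q>\bar q$, and $V_1<w_2$ if $q<\bar q$. In the latter case $c<c^*<c^{**}$, so also $V_2<V_1$. The cutoff thus tends to $\bar q/(1+\bar q)<c^*$.

It remains to compute $\bar q$. The unconstrained minimum in $R_+$ is $1/\sigma_T^2$, attained at $t=a/\sigma_T^2$. At $q=b/\sigma_T$, this point is feasible exactly when $(\sigma_T+a)(\sigma_T-a-b)\le0$. So $\bar q=b/\sigma_T$ if $a+b\ge\sigma_T$.

Otherwise the constraint $t\ge t_0$ binds at $\bar q$, which therefore solves
$$\frac{(b+aq)^2}{\tau^2}=\frac{(a+b)^2q^2}{b^2}-(1-q)^2=\frac{(b+aq)\,[(a+2b)q-b]}{b^2}.$$
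Canceling $b+aq$ and using $b^2/\tau^2=\rho^2/(1-\rho^2)$ gives $\bar q=b/[a+2b-2\rho^2(a+b)]$. In both cases $\bar q/(1+\bar q)=c^{\rm seq}$. ∎

### Proof of Theorem 4

*Payoffs.* Fix $k$ and drop it from the notation. For a set $S$, write $w(S)$, $\theta(S)$, and $\gamma(S)$ for sums over $S$. Discovery moves the posterior mean of project $j$ to $\mu_j+\gamma_jZ$.

If $Z\ge0$, all favored projects can be kept, and project 1 can be added exactly when $Z\ge x/a$. If $Z<0$, no bundle containing project 1 passes. At $Z=-yu$, with $y,u>0$, the principal loses
$$L(u)=1-w_1-\max\big\{w(S):S\subseteq\{2,\dots,N\},\ \theta(S)\ge u\,\gamma(S)\big\}.$$
This expression lets strong favored projects carry weak ones, whereas SG's appendix treats the spoiling of each favored project separately.

The function $L$ is a nondecreasing step function that rises from $0$ to $1-w_1$. Let its jumps be $\delta_1,\dots,\delta_n$, at $u_1<\dots<u_n$. All favored projects can be kept exactly when $u\le1/b$, so $u_1=1/b$.

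Just above $1/b$, a nonempty set passes exactly when its complement $D$ among the favored projects satisfies $\theta(D)<\gamma(D)/b$. Any such $D$ contains an exposed project, and every exposed singleton is such a $D$. Hence $\delta_1=d$.

With $\alpha=(1-c)/a$, the gain from discovery is
$$G(\mu,c)=w_1Q(\alpha\mu)-\sum_{l=1}^n\delta_lQ(c\mu u_l).\tag{6}$$
This formula also holds at $c=0$. It is continuous, and strictly increasing in $c$, so it defines a continuous cutoff. For $c\in(0,1]$,
$$G(\cdot,c)=\mathcal TK_c,\qquad K_c(t)=w_1\mathbf 1\{t>\alpha\}-L(t/c).$$
The function $K_c$ is nonpositive below $\alpha$ and nonincreasing above it. Its first nonzero value is positive if $c>c_k^*$ and negative if $c<c_k^*$.

*Expansion.* Put $c=c_k^*+\xi/\mu^2$. Then
$$\alpha\mu=\frac{\mu}{a+b}-\frac{\xi}{a\mu},\qquad \frac{c\mu}b=\frac\mu{a+b}+\frac\xi{b\mu}.$$
Since $Q(u)\sim\phi(u)/u$, formula (6) gives $G/Q(c\mu/b)\to w_1e^{\xi/(ab)}-d$. The limit changes sign at $\xi=ab\ln(d/w_1)$, which proves (2).

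*Cases 1 and 2.* Since $d\le1-w_1$, the four cases are exhaustive. In case 1, $L$ has a single jump, and $G$ has the sign of $c-c_k^*$.

In case 2, $K_c\ge0$ above $\alpha$. At $c=c_k^*$, the function $K_c$ is nonnegative everywhere and equals $w_1-d>0$ just above $\alpha$. Hence $c_k(\mu)<c_k^*$ for all $\mu$. If $c=c_k(\mu)>0$, then $G(\mu,c)=0$. By Lemma 1(b), this is the only zero of $G(\cdot,c)$, which is eventually negative. So $c_k(\mu')>c$ for every $\mu'>\mu$.

*Cases 3 and 4.* Here $G(\mu,0)<0$, and $G(\mu,c)\to w_1-1/2<0$ as $\mu\to0$. For $c\in(c_k^*,1]$, the function $K_c$ changes sign once, so $G(\cdot,c)$ crosses zero exactly once, from below. Let $\mu^*$ be the crossing for $c=1$. Then $c_k(\mu)=1$ for $\mu\le\mu^*$, and $c_k(\mu)\in(0,1)$ for $\mu>\mu^*$.

In case 3, $K_c\le0$ at $c=c_k^*$, and it is negative for large $t$. So $c_k(\mu)>c_k^*$ for all $\mu$. The single crossing just established makes $c_k$ strictly decreasing beyond $\mu^*$.

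In case 4, fix $c\in(0,1)$. The function $G(\cdot,c)$ is negative near zero and has at most two zeros, by Lemma 1(b). The set where it is nonnegative is therefore an interval, and it is strictly positive in the interior of that interval. Take $\mu^*<\mu<\mu'<\mu''$ and apply this with $c=\max\{c_k(\mu),c_k(\mu'')\}$. We obtain $c_k(\mu')<c$, so $c_k$ is strictly quasiconvex beyond $\mu^*$.

By (2), $c_k$ approaches $c_k^*$ from below. Since $c_k(\mu^*)=1$, it attains an interior minimum below $c_k^*$. Strict quasiconvexity makes it strictly decreasing before that point and strictly increasing after it.

*Choice of project.* If $\gamma_{1j}\le\gamma_{kj}$ for all $j\ge2$, the loss function for project 1 lies weakly below that for project $k$. If also $a_1\ge a_k$, its improvement term is weakly larger. Hence $G_1\ge G_k$.

Finally, fix $c\in(0,1)$. By (6), $G_k$ is eventually negative when $c<c_k^*$, and $G_k\sim w_1Q(x/a_k)$ when $c>c_k^*$. Among projects of the latter kind, a strictly larger $a_k$ eventually gives a strictly larger gain. ∎
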